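# How Much Acceleration Survives Aggregate Tracking? Sharp Rates for Extrapolation and Memory in Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much distributed Nash equilibrium seeking can gain from past gradients when the aggregate is estimated by dynamic average tracking, with one communication round per update. Let $\kappa$ be the condition number, and measure speed by the number of rounds per constant-factor reduction of the error. For operator extrapolation with weight $\lambda$ and the best constant step size, this number is $\Theta(\kappa^2/(1+\lambda)+(1+\lambda)\kappa)$. Thus the customary weight $\lambda=1$ gives no acceleration, while $\lambda=\sqrt\kappa$ gives $\kappa^{3/2}$. Under restricted strong monotonicity, no stationary linear method does better, however long its memory. Under strong monotonicity, the best $n$-step method attains $\Theta(n\kappa^{2n/(2n-1)})$ for $n\le\log\kappa$, and further memory changes only the constant. The upper bounds allow constraints, noise and time-varying digraphs. The lower bounds hold already for two players on a fixed graph.

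## 1. Introduction

In an aggregative game, the cost of a player depends on its rivals only through the sum of all strategies. When no coordinator announces this sum, the players commonly estimate it by dynamic average tracking, following Koshal, Nedić and Shanbhag [2]. Each update then costs one message per link, so the convergence rate also determines the communication cost.

With exact information, gradient play reduces the error by a constant factor every $O(\kappa^2)$ iterations. We call this number the time constant. Operator extrapolation lowers it to $O(\kappa)$ by reusing one past gradient with a weight close to one [3]. Wang, Yi and Chen [1] combined this update with tracking and proved an $O(1/k)$ rate for stochastic games, and [4] carried the scheme to multi-cluster games. The bound in [1] has a network term of order $1/(\mu^2k)$ even without noise, so it does not show whether the acceleration is retained. For other single-round methods, the known time constants are $O(\kappa^4)$ [5] and, on a subclass of games, $O(\kappa^3)$ [6]. The best one known to us is the $O(\kappa^2)$ of Tatarenko and Nedić [7], who also use extrapolation.

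There is a reason for doubt. The tracking error is proportional to the recent steps, so it has the same size as the extrapolation term and can cancel it. This leads to our question: *when the aggregate is tracked, how many past steps should the players use, with what weights, and what do they gain?* Table 1 gives the answer. It also separates two monotonicity assumptions that give the same rate under exact information.

| Literature | Method | Monotonicity | Time constant |
|---|---|---|---|
| [5] | gradient play | strong | $O(\kappa^4)$ |
| [7] | extrapolation | restricted strong | $O(\kappa^2)$ |
| Theorem 1 | update of [1], $\lambda=1$ | either | $\Theta(\kappa^2)$ |
| Theorem 1 | update of [1], $\lambda=\sqrt\kappa$ | either | $\Theta(\kappa^{3/2})$ |
| Theorem 2 | best $n$-step method, $n\ge2$ | restricted strong | $\Theta(\kappa^{3/2})$ |
| Theorem 3 | best $n$-step method, $n\le\log\kappa$ | strong | $\Theta(n\kappa^{2n/(2n-1)})$ |

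*Table 1. Methods with one communication round per update. Network factors are omitted.*

Several ingredients come from earlier work. Extrapolating further than one updates is a known remedy for delayed feedback [8, 9]. Our second algorithm is a multiscale version of the Heavy Anchor dynamics of Gadjov and Pavel [10], and its analysis combines lagged monotonicity inequalities of the kind used in [11]. Complex-analytic lower bounds for exact-information methods appear in [12, 13]. The geometric spacing of our anchors and the integral used in Lemma 2 go back to Newman's work on rational approximation of $|x|$ [14].

Section 2 formulates the problem. Section 3 states the algorithms and results, and Section 4 proves them. Section 5 gives an explicit example, and Section 6 concludes.

**Notations:** $P_X$ and $N_X$ are the projection onto $X$ and the normal cone of $X$. We put $\Pi=I_N-\mathbf 1\mathbf 1^T/N$, and $N\times N$ matrices act blockwise on stacked vectors. We identify $\mathbb C$ with the Euclidean plane. The symbols $\lesssim$ and $\asymp$ hide absolute constants. For a given $\rho\in(0,1)$ and a sequence $a$, we write
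$$\|a\|_{[t]}^2=\sum_{k=1}^t\rho^{-2k}\|a_k\|^2 .$$

## 2. Problem Formulation

### 2.1 Problem Statement

Player $i\in\{1,\dots,N\}$ chooses $x_i\in X_i\subseteq\mathbb R^m$ to minimize an expected cost $f_i(x_i,\sigma(x))$, where $\sigma(x)=\sum_jx_j$. Put $X=\prod_iX_i$ and
$$F_i=\nabla_1f_i+\nabla_2f_i,\qquad \phi(x)=\big(F_i(x_i,\sigma(x))\big)_{i=1}^N .$$
Under the convexity assumed below, a Nash equilibrium is a point $x^*$ with $0\in\phi(x^*)+N_X(x^*)$.

As in [1, 2], the players obtain their gradients from
$$\hat v_{k+1}=W_kv_k,\qquad g_{i,k}=F_i(x_{i,k},N\hat v_{i,k+1})+\zeta_{i,k},\qquad v_{k+1}=\hat v_{k+1}+x_{k+1}-x_k. \tag{1}$$
Here $\zeta_k$ is sampling noise, $x_1\in X$, and $\sum_iv_{i,1}=\sigma(x_1)$.

### 2.2 Assumptions

**Assumption 1.** Each $W_k$ is doubly stochastic, and $\|W_k\cdots W_s\Pi\|\le\Gamma\beta^{k-s}$ for $k\ge s$, where $\Gamma\ge1$ and $0<\beta<1$.

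This holds for the jointly connected digraphs of [1], by [15, Proposition 1]. We set $\chi=\Gamma/(1-\beta)$.

**Assumption 2.** Each $X_i$ is closed and convex. Each $f_i$ is continuously differentiable, and $f_i(x_i,\sigma(x))$ is convex in $x_i$. An equilibrium $x^*$ exists. The map $\phi$ is $L$-Lipschitz on $X$, and each $F_i(x_i,\cdot)$ is $(L/N)$-Lipschitz.

Let $h$ be differentiable and $1$-strongly convex, and put
$$D(x,y)=\sum_i\big[h(y_i)-h(x_i)-\langle\nabla h(x_i),y_i-x_i\rangle\big]\ \ge\ \tfrac12\|x-y\|^2 .$$
We use one of the next two conditions, with $0<\mu\le L$ and $\kappa=L/\mu$.

**Assumption 3** (restricted strong monotonicity). $\langle\phi(x),x-x^*\rangle\ge2\mu D(x,x^*)$ for all $x\in X$.

**Assumption 4** (strong monotonicity). $\langle\phi(x)-\phi(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in X$.

Assumption 3 is the condition used in [1]. For $h=\frac12\|\cdot\|^2$ it follows from Assumption 4.

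## 3. Algorithm Design and Main Results

### 3.1 Distributed Algorithms with Extrapolation and Memory

The first algorithm is that of [1] with constant parameters.

**Algorithm 1 (operator extrapolation).** Given $\alpha>0$, $\lambda\ge0$ and any $g_0$, run (1) with
$$x_{k+1}=\operatorname*{argmin}_{x\in X}\ \alpha\langle(1+\lambda)g_k-\lambda g_{k-1},x\rangle+D(x_k,x).$$

In the second algorithm each player keeps $n$ moving averages of its own strategy, on geometrically spaced time scales. Put $\hat L=3\chi L$ and
$$Q=70\hat L,\qquad q=(Q/\mu)^{1/(2n-1)},\qquad \gamma_j=q^{-2j},\qquad c_j=Qq\gamma_j\qquad(0\le j<n).$$

**Algorithm 2 (multiscale anchors).** Given $y_1^0=x_1$ and any $y^1_1,\dots,y_1^{n-1}$, run (1) with
$$x_{k+1}=P_X\Big[\frac{\sum_jc_jy^j_k-g_k}{\sum_jc_j}\Big],\qquad y^j_{k+1}=(1-\gamma_j)y_k^j+\gamma_jx_{k+1}.$$

Both updates separate over the players. Each uses one message, one gradient and one prox step per round.

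To discuss optimality, take $X_i=\mathbb R^m$ and $h=\frac12\|\cdot\|^2$. An **$n$-step method** runs (1) with
$$x_{k+1}=\sum_{j=0}^{n-1}\big(B_jx_{k-j}-A_jg_{k-j}\big),\qquad\sum_jB_j=1. \tag{2}$$
The real coefficients may depend on $\mu$, $L$ and the network. The constraint on the $B_j$ makes every equilibrium a rest point. Define
$$A(z)=\sum_jA_jz^{n-1-j},\qquad B(z)=z^n-\sum_jB_jz^{n-1-j},\qquad G=B/A.$$

Algorithm 1 is the $2$-step method with
$$G(z)=\frac{z(z-1)}{\alpha((1+\lambda)z-\lambda)} .$$
Algorithm 2 is the $n$-step method with $G(z)=zS(z)$, where
$$S(z)=\sum_{j=0}^{n-1}c_j\frac{z-1}{z-1+\gamma_j}.$$
This $G$ has degree $n$, so the $n$ anchors form a minimal realization. Hence every initial history of (2) corresponds to a choice of initial anchors.

The **time constant** $T$ of a method on a class of games is the infimum of $1/(1-\rho)$ over those $\rho\in(0,1)$ for which, without noise, $\|x_k-x^*\|=O(\rho^k)$ for every game in the class and all initial data. It is infinite if there is no such $\rho$.

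### 3.2 Main Results

The first two results hold for every network satisfying Assumption 1. Each gives
$$\|x_k-x^*\|\le C\rho^k\big(1+\|\zeta\|_{[k]}\big), \tag{3}$$
where $C$ depends on the game, the parameters and the initial data, but not on $k$ or the noise.

**Proposition 1.** Let Assumptions 1–3 hold. For $\lambda\ge0$ set
$$\Lambda=1+\lambda,\qquad\alpha=\frac1{17}\min\Big\{\frac{\Lambda\mu}{\hat L^2},\frac1{\Lambda\hat L}\Big\},\qquad\rho=(1+\alpha\mu/2)^{-1/2}.$$
Then Algorithm 1 satisfies (3), and $1/(1-\rho)\lesssim(\chi\kappa)^2/\Lambda+\Lambda\chi\kappa$.

**Proposition 2.** Let Assumptions 1, 2 and 4 hold, and set $\rho^2=1-q^{-2n}/(2n)$. Then Algorithm 2 satisfies (3), and $1/(1-\rho)\lesssim n(\chi\kappa)^{2n/(2n-1)}$.

These rates are sharp on the fixed two-player network
$$W_k=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix}, \tag{4}$$
for which $\chi=2$. In the next three theorems the network is (4), $X_i=\mathbb R^m$ with $m\ge4$, $h=\frac12\|\cdot\|^2$, and $\kappa$ exceeds an absolute constant. Let $\mathcal C_{\rm r}$ be the class of games satisfying Assumptions 2 and 3. Let $\mathcal C_{\rm s}\subset\mathcal C_{\rm r}$ be the class satisfying Assumptions 2 and 4.

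**Theorem 1.** For every $\lambda\ge0$, on either class, the time constant of Algorithm 1 satisfies
$$\inf_{\alpha>0}T\asymp\frac{\kappa^2}{1+\lambda}+(1+\lambda)\kappa .$$

**Theorem 2.** On $\mathcal C_{\rm r}$, for every $n\ge2$, the infimum of $T$ over all $n$-step methods is $\asymp\kappa^{3/2}$.

**Theorem 3.** On $\mathcal C_{\rm s}$, for every $n\ge1$, the infimum of $T$ over all $n$-step methods is
$$\asymp\bar n\,\kappa^{2\bar n/(2\bar n-1)},\qquad\bar n=\min\{n,\lceil\log\kappa\rceil\}.$$

Thus, under the assumption of [1], the update of [1] is optimal among all methods (2) once its weight is raised to $\sqrt\kappa$. Under strong monotonicity the optimal exponents are $2,\frac43,\frac65,\frac87,\dots$, and no amount of memory recovers the exact-information order $\kappa$.

**Corollary 1.** Let the initial data be deterministic, and let $g_k$ average $\lceil\rho^{-k}\rceil$ independent unbiased samples of bounded variance, as in [16]. Then under either proposition $\mathbb E\|x_k-x^*\|^2=O(\rho^k)$. Hence, as $\epsilon\to0$, mean squared error $\epsilon$ needs $O((1-\rho)^{-1}\log(1/\epsilon))$ rounds. It needs $O(1/\epsilon)$ samples, with a problem-dependent constant.

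Indeed $\mathbb E\|\zeta\|_{[k]}^2=O(\sum_{j\le k}\rho^{-j})=O(\rho^{-k})$, and (3) applies.

**Remark 1.** If the players use disjoint blocks of coordinates, then $\sigma(x)$ is the whole profile. With $F_i$ the partial gradient in block $i$, both propositions apply to general games. For a given $N$ and network, they improve the $\kappa^2$ of [7].

**Remark 2.** The lower bounds concern the stationary updates (2) fed by the tracker (1). They do not cover other estimators, several consensus rounds per update, or time-varying coefficients such as the diminishing steps of [1]. We do not claim that the dependence on $\chi$ is sharp.

## 4. Proof of Main Results

### 4.1 Preliminary Results

Put $\Delta_1=0$, $\Delta_k=x_k-x_{k-1}$ and $d_k=g_{k-1}-\phi(x_k)$. For Algorithm 2 take $g_0=\phi(x_1)$.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $1-\frac1{2\chi}\le\rho<1$. Then
$$\|d\|_{[t]}\le\hat L\|\Delta\|_{[t]}+R_t,\qquad R_t=2\|d_1\|+4\chi L\|\Pi v_1\|+2\|\zeta\|_{[t]}.$$

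**Proof.** Double stochasticity gives $\sum_i\hat v_{i,k+1}=\sigma(x_k)$. So the tracking error is
$$e_k=\Pi\hat v_{k+1}=W_k\cdots W_1\Pi v_1+\sum_{s=2}^kW_k\cdots W_s\Pi\Delta_s .$$
For $k\ge2$ we have $\|d_k\|\le L\|\Delta_k\|+L\|e_{k-1}\|+\|\zeta_{k-1}\|$. By Young's convolution inequality, the weighted norm of $(e_{k-1})_{2\le k\le t}$ is at most
$$\frac{\Gamma}{\rho-\beta}\big(\|\Delta\|_{[t]}+\rho^{-1}\|\Pi v_1\|\big).$$
Since $\Gamma/(\rho-\beta)\le2\chi$ and $\rho\ge1/2$, the claim follows. ∎

The values of $\rho$ in Propositions 1 and 2 satisfy the hypothesis of Lemma 1.

For $\Omega\subset(0,\infty)$ write $|\Omega|_*=\int_\Omega d\omega/\omega$. The next lemma says that an odd rational function cannot stay nearly constant over many scales.

**Lemma 2.** Let $f=p/p_0$, where $p$ is an even and $p_0\not\equiv0$ an odd real polynomial, both of degree at most $d$. For $t\ge1$, the set $\Omega=\{\omega>0:1\le f(\omega)\le t\}$ satisfies $|\Omega|_*\le d(\log t+2)$.

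**Proof.** For $y>0$ let $\mathcal K(y)=\log|(y+1)/(y-1)|\ge0$. Then $\mathcal K(1/y)=\mathcal K(y)$, and $\mathcal K(y)=2\sum_{j\text{ odd}}y^{-j}/j$ for $y>1$. Termwise integration gives
$$\int_0^\infty\mathcal K(v)\frac{dv}v=\frac{\pi^2}2,\qquad\int_y^\infty\mathcal K(v)\frac{dv}v\le\mathcal K(y)\quad(y\ge1). \tag{5}$$

Fix $c>0$, and let $\xi_j$ be the nonzero roots of $p-cp_0$. There are at most $d$ of them. By parity, on $\Omega$,
$$\mathcal K(f(\omega)/c)=\sum_j\log\Big|\frac{\omega+\xi_j}{\omega-\xi_j}\Big|\le\sum_j\mathcal K(\omega/|\xi_j|).$$
Hence $\int_\Omega\mathcal K(f/c)\,d\omega/\omega\le d\pi^2/2$.

Integrate this in $c$ against the measure made of $dc/c$ on $[1,t]$ and unit masses at $1$ and $t$. Its total mass is $\log t+2$. By (5), for every $y\in[1,t]$,
$$\int_1^t\mathcal K(y/c)\frac{dc}c+\mathcal K(y)+\mathcal K(y/t)\ge\frac{\pi^2}2 .$$
Tonelli's theorem now gives the claim. ∎

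### 4.2 Proof of Proposition 1

Put $\eta=\alpha\lambda$, $p_k=g_{k-1}=\phi(x_k)+d_k$, and
$$D_k=D(x_k,x^*),\qquad\pi_k=\langle p_k,x_k-x^*\rangle,\qquad V_k=D_k+\eta\pi_k .$$
For $k\ge2$, the step producing $x_k$ uses the vector
$$s_k=\alpha p_k+\eta(p_k-p_{k-1})=\alpha p_{k-1}+\alpha\Lambda(p_k-p_{k-1}).$$
The three-point inequality [17, Lemma 3.1] states that
$$\langle s_k,x_k-x\rangle\le D(x_{k-1},x)-D(x_k,x)-D(x_{k-1},x_k)\qquad(x\in X).$$

Taking $x=x^*$ and the first form of $s_k$ gives
$$V_k-V_{k-1}+\alpha\pi_k+\tfrac12\|\Delta_k\|^2\le\eta\langle p_{k-1},\Delta_k\rangle .$$
Taking $x=x_{k-1}$ gives $\langle s_k,\Delta_k\rangle\le-\|\Delta_k\|^2$. By the second form of $s_k$ and Young's inequality,
$$\eta\langle p_{k-1},\Delta_k\rangle\le-\lambda\|\Delta_k\|^2+\tfrac\Lambda4\|\Delta_k\|^2+\Lambda^3\alpha^2\|p_k-p_{k-1}\|^2 .$$

Assumption 3 gives $\pi_k\ge2\mu D_k-\|d_k\|\sqrt{2D_k}$. Therefore
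$$\tilde\pi_k:=\pi_k+\frac{\|d_k\|^2}{2\mu}\ge\mu D_k,\qquad V_k\ge\tfrac12D_k-\eta^2\|d_k\|^2. \tag{6}$$
Since $\eta\mu\le1$, we also have $V_k\le2\tilde\pi_k/\mu$. Combining these inequalities, and using $\lambda+\frac12\ge\Lambda/2$, we obtain
$$\rho^{-2}V_k-V_{k-1}+\tfrac\Lambda4\|\Delta_k\|^2\le\frac\alpha{2\mu}\|d_k\|^2+\Lambda^3\alpha^2\|p_k-p_{k-1}\|^2 .$$

Multiply by $\rho^{-2k}$ and sum over $2\le k\le t$. Put $\Xi=\hat L\|\Delta\|_{[t]}+R_t$. Lemma 1 gives $\|d\|_{[t]}\le\Xi$, so the weighted norm of $p_k-p_{k-1}$ is at most $L\|\Delta\|_{[t]}+3\|d\|_{[t]}\le4\Xi$. Using (6) for $V_t$, together with $\rho^{-2}\eta^2\le2\Lambda^3\alpha^2$, we get
$$\tfrac12\rho^{-2t}D_t+\tfrac\Lambda4\|\Delta\|_{[t]}^2\le\rho^{-4}V_1+\Big(\frac\alpha{2\mu}+18\Lambda^3\alpha^2\Big)\Xi^2 .$$
By the choice of $\alpha$, the bracket is at most $\Lambda/(8\hat L^2)$. Since $\Xi^2\le2\hat L^2\|\Delta\|^2_{[t]}+2R_t^2$, the terms in $\Delta$ cancel. This leaves
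$$\tfrac12\rho^{-2t}D_t\le\rho^{-4}V_1+\frac{\Lambda R_t^2}{4\hat L^2},$$
which proves (3). ∎

### 4.3 Proof of Proposition 2

On the circle $|z|=\rho$ put $s=z-1$ and
$$\ell(z)=\frac\mu Q+|s|,\qquad\mathcal M(z)=\frac\mu Q+\sum_{l\ge1}\frac{|z^l-1|^2}{l^2}.$$

**Step 1: two estimates.** We claim that
$$\operatorname{Re}S+\mu\ge Q\ell/6,\qquad\ell/8\le\mathcal M\le4\ell. \tag{7}$$

Let $\varepsilon=1-\rho^2=\mu/(2nQq)$, so that $\varepsilon\le\gamma_j/2$ for all $j$. From $2\operatorname{Re}s=-\varepsilon-|s|^2$ we get
$$|s+\gamma_j|^2=(1-\gamma_j)|s|^2+\gamma_j(\gamma_j-\varepsilon)\in\big[\gamma_j^2/2,\ |s|^2+\gamma_j^2\big].$$
Consequently
$$\gamma_j\operatorname{Re}\frac s{s+\gamma_j}=\gamma_j\frac{(1-\gamma_j/2)|s|^2-\gamma_j\varepsilon/2}{|s+\gamma_j|^2}\ge\frac{\gamma_j|s|^2}{2(|s|^2+\gamma_j^2)}-\varepsilon .$$
Summing over $j$ gives
$$\operatorname{Re}S+\mu\ge\frac\mu2+\frac{Qq}2\sum_j\frac{\gamma_j|s|^2}{|s|^2+\gamma_j^2}.$$
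If $|s|<\mu/Q$, the term $\mu/2$ suffices. Otherwise $q^{1-2n}\le|s|\le2$, so $|s|/\gamma_j\in[1/q,2q]$ for some $j$. That summand is at least $|s|/(3q)$, which proves the first estimate.

Since $|z^l-1|\le\min\{l|s|,2\}$, comparison with an integral bounds the series in $\mathcal M$ by $4|s|$. Let $l_0$ be the first $l$ with $|z^l-1|>1/2$. Then $l_0|s|>1/2$. For $l\le l_0$ we have $|z^l-1|=|s|\,|\sum_{j<l}z^j|\ge l|s|/2$. So the series is at least $l_0|s|^2/4\ge|s|/8$, and (7) is proved.

**Step 2: the algorithm as an inclusion.** Put $\xi_k=x_k-x^*$ for $k\ge1$. The projection step gives $a_k\in(\phi+N_X)(x_k)$ with
$$\sum_jc_j(x_k-y^j_{k-1})+a_k=-d_k\qquad(k\ge2).$$
Put $a_1=\phi(x_1)$, and $\xi_k=a_k=0$ for $k\le0$.

Let $\mathcal S$ be the causal filter with transfer function $S$, and set $w=\mathcal S\xi+a$. The sum displayed above differs from $(\mathcal S\xi)_k$ by initial-state terms that decay like $(1-\gamma_j)^k$. Since $1-\gamma_j<\rho$,
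$$\|w\|_{[t]}\le\|d\|_{[t]}+R', \tag{8}$$
where $R'$ is independent of $t$ and of the noise.

**Step 3: a gain bound.** Fix $t$. For $k>t$, redefine $w_k=0$ and define $\xi_k,a_k$ recursively by
$$(\mathcal S\xi)_k+a_k=0,\qquad a_k\in(\phi+N_X)(x^*+\xi_k).$$
The coefficient of $\xi_k$ in $(\mathcal S\xi)_k$ is $\sum_jc_j>0$. Each step is therefore a continuous strongly monotone variational inequality, and has a unique solution.

Put $r_k=a_k-\mu\xi_k$. Assumption 4 and $0\in(\phi+N_X)(x^*)$ give
$$\langle r_k,\xi_k\rangle\ge0,\qquad\langle r_{k+l}-r_k,\xi_{k+l}-\xi_k\rangle\ge0\qquad(k\in\mathbb Z,\ l\ge1). \tag{9}$$

Apply Parseval's identity to $\xi$ truncated at any time $t'$. Causality, (7) and (9) give $\frac\mu6\|\xi\|_{[t']}^2\le\|w\|_{[t]}\|\xi\|_{[t']}$. Thus $\xi$, and hence $r$, has finite weighted norm on the whole time axis. Their transforms, such as $\hat\xi(z)=\sum_k\xi_kz^{-k}$, lie in $L^2$ of the circle and satisfy $\hat r=\hat w-(S+\mu)\hat\xi$.

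Multiply the inequalities (9) by $\rho^{-2k}$ and sum over $k$. Add the results with weights $\mu/Q$ and $l^{-2}$ respectively. By Parseval's identity, $\int\mathcal M\langle\hat r,\hat\xi\rangle\ge0$, where $\int$ denotes the mean over the circle. By (7) and the Cauchy–Schwarz inequality,
$$\frac Q6\int\mathcal M\ell\|\hat\xi\|^2\le\int\mathcal M\|\hat w\|\|\hat\xi\|\le2\|w\|_{[t]}\Big(\int\mathcal M\ell\|\hat\xi\|^2\Big)^{1/2}.$$
Since $\mathcal M\ge\ell/8$, it follows that $(\int\ell^2\|\hat\xi\|^2)^{1/2}\le34\|w\|_{[t]}/Q$. As $\rho\ge34/35$, the two terms of $\ell$ give
$$\|\xi\|_{[t]}\le\frac{34}\mu\|w\|_{[t]},\qquad\|\Delta\|_{[t]}\le\frac{35}Q\|w\|_{[t]}. \tag{10}$$
These bounds involve only times up to $t$, so they hold for the original iterates.

**Step 4: conclusion.** Lemma 1, (8), (10) and $Q=70\hat L$ give $\|w\|_{[t]}\le\frac12\|w\|_{[t]}+R_t+R'$. Hence $\rho^{-t}\|x_t-x^*\|\le68(R_t+R')/\mu$, which is (3). ∎

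### 4.4 Necessary Conditions on the Two-Player Network

The upper bounds in Theorems 1–3 follow from the propositions. For Theorem 2 take $\lambda=\sqrt\kappa$, and for Theorem 3 use $\bar n$ anchors. We now turn to the lower bounds.

All games below satisfy Assumption 2 with one absolute constant $L_0$. By rescaling the costs we may take $L=L_0$, so that $\mu=L_0/\kappa$ is small. Unused coordinates receive the cost $\frac\mu2\|\cdot\|^2$.

Every two-player game is aggregative, because the rival's strategy is $\sigma-x_i$. Put $\delta_k=\hat v_{1,k+1}-\hat v_{2,k+1}$. Player 1 then evaluates its partial gradient against $x_{2,k}+\delta_k$, and player 2 against $x_{1,k}-\delta_k$. By (1) and (4),
$$\delta_k=\tfrac12(\delta_{k-1}+\Delta_{1,k}-\Delta_{2,k}).$$
So if $x_{1,k}-x_{2,k}=c+z^kc'$ with $z\ne0,\frac12$, a suitable $v_1$ gives
$$\delta_k=E(z)z^kc',\qquad E(z)=\frac{z-1}{2z-1}. \tag{11}$$

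**Lemma 3.** Let $a,b\in\mathbb C$ with $\operatorname{Re}a\ge0$ and $|a|,|b|\le1$. There is a game in $\mathcal C_{\rm s}$, with strategies in $\mathbb C^2$ and equilibrium $0$, such that along $x_k=z^k(e_1,e_2)$, with (11),
$$g_k=\big(\mu+a+bE(z)\big)x_k .$$
Here $e_1,e_2$ is the standard basis of $\mathbb C^2$.

**Proof.** Put $r=b-1+\mathrm i\operatorname{Im}a$, so that $|r|\le3$, and
$$H=\begin{pmatrix}1+\operatorname{Re}a&-r\\-\bar r&21\end{pmatrix},\qquad K=\begin{pmatrix}-1+\mathrm i\operatorname{Im}a&r\\\bar r&\bar r\end{pmatrix}.$$
Let $u=x_1$, and let $w$ be $x_2$ with its two entries swapped. Player 1 has cost $\frac12\langle(H+\mu I)u,u\rangle+\langle Kw,u\rangle$. Player 2 has the same cost with $u$ and $w$ exchanged.

In the coordinates $(u\pm w)/\sqrt2$, the map $\phi-\mu I$ has the diagonal blocks
$$H+K=\begin{pmatrix}a&0\\0&21+\bar r\end{pmatrix},\qquad H-K=\begin{pmatrix}2+\bar a&-2r\\-2\bar r&21-\bar r\end{pmatrix}.$$
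Both have positive semidefinite Hermitian parts, since $2\cdot18\ge6^2$. The same then holds for their average $H$. So the game lies in $\mathcal C_{\rm s}$.

On the given sequence $u_k=w_k=z^ke_1$. By (11), each player perceives the other's variable as $z^k(e_1+E(e_2-e_1))$. The claim follows from $(H+K)e_1=ae_1$ and $K(e_2-e_1)=be_1$. ∎

Now fix an $n$-step method with finite time constant $T$ on either class, and put
$$\tau=\frac1{4T},\qquad\rho=1-\tau\ge\frac34,\qquad M=\frac\mu\tau=4\mu T .$$
All its trajectories decay faster than $\rho^k$. A zero of $B+(\mu+a+bE)A$ would make the sequence of Lemma 3 a trajectory. Hence
$$B(z)+(\mu+a+bE(z))A(z)\ne0\qquad\text{for }|z|\ge\rho, \tag{12}$$
for all admissible $a,b$.

Put $U=G+\mu$ and $Y=1/U=A/(B+\mu A)$. By (12), $Y$ is holomorphic on $|z|\ge\rho$, with $Y(1)=1/\mu$ and $Y(\infty)=0$.

Call a point $z$ with $|z|\ge\rho$ *low* if $|U(z)|\le1$. Then
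$$\operatorname{Re}U(z)>|E(z)|\qquad\text{at every low point.} \tag{13}$$
Indeed, if $\operatorname{Re}U\le0$, the choice $a=-U$, $b=0$ violates (12). If $0<\operatorname{Re}U\le|E|$, the choice $a=-\mathrm i\operatorname{Im}U$, $b=-\operatorname{Re}U/E$ violates it.

We parametrize the upper half of a circle $z=|z|e^{\mathrm i\theta}$ by $\omega=2\sin(\theta/2)\in[0,2]$. Let $\psi=\operatorname{Re}U$ at low points, and $\psi=1$ elsewhere.

**Lemma 4.**

(a) On each of the circles $|z|=\rho$ and $|z|=1$, we have $\psi\ge\omega/4$ and $\int_\tau^2\psi\,d\omega/\omega^2\le120M$.

(b) On $|z|=\rho$, we have $\operatorname{Re}Y<0$ at some $\omega>1/M$. In particular $M>1/2$.

(c) If $\tau\le\omega_1<1/(240M)$, then each of the two circles has a low point with $\omega\in[\omega_1,2\omega_1]$.

**Proof.** (a) On both circles $|E|\ge\sqrt\rho\,\omega/3\ge\omega/4$. With (13), this gives the first claim.

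At low points $|Y|\ge1$ and $\operatorname{Re}Y>0$. Elsewhere $|Y|<1$. Hence $Z=1/(Y+2)$ is holomorphic on $|z|\ge\rho$, including at infinity, and
$$\operatorname{Re}Z=\frac{\operatorname{Re}Y+2}{|Y+2|^2}\ge\frac\psi9,\qquad Z(1)\le\mu .$$
In the disc coordinate $\rho/z$, the points $1$ and $1/\rho$ have pseudo-hyperbolic distance $\rho/(1+\rho+\rho^2)\le1/3$. Harnack's inequality therefore gives $Z(1/\rho)\le2\mu$.

Let $\mathcal P=(1-\rho^2)/(\tau^2+\rho\omega^2)$ be the Poisson kernel. The integral $\frac1\pi\int_0^\pi\mathcal P\operatorname{Re}Z\,d\theta$ equals $Z(1)$ on the circle $|z|=\rho$, and $Z(1/\rho)$ on the unit circle. For $\omega\ge\tau$ we have $\mathcal P\ge\tau/(2\omega^2)$, and $d\omega\le d\theta$. So $\int_\tau^2\psi\,d\omega/\omega^2\le36\pi M\le120M$.

(b) On $|z|=\rho$, the values of $Y$ at $1$ and at infinity give
$$\int_0^\pi\mathcal P\operatorname{Re}Y\,d\theta=\frac\pi\mu,\qquad\int_0^\pi\operatorname{Re}Y\,d\theta=0 .$$
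Since $\mathcal P\le2/\tau$, the positive part of $\operatorname{Re}Y$ has integral at least $\pi/(2M)$. The negative part has the same integral, and $\operatorname{Re}Y>-1$. So $\operatorname{Re}Y<0$ on a set of measure greater than $\pi/(2M)$. This set contains some $\theta>\pi/(2M)$, and there $\omega\ge2\theta/\pi>1/M$.

(c) Otherwise $\psi=1$ on $[\omega_1,2\omega_1]$, and (a) gives $1/(2\omega_1)\le120M$, a contradiction. ∎

### 4.5 Proof of Theorem 1

Let $\Lambda=1+\lambda$ and suppose $T<\infty$. We derive two upper bounds on $\alpha$.

At $z=-1$ we have $U=\mu-2/(\alpha(1+2\lambda))$ and $|E|=2/3$. By (13) this point is not low, so $U<-1$. Hence $\alpha<2/\Lambda$.

On the unit circle, $|G|\le\omega/\alpha$ and $\operatorname{Re}(1/G)=\alpha(\lambda\cos\theta-\frac12)\le\alpha\lambda$. Thus $\operatorname{Re}G\le\lambda\omega^2/\alpha$. Take $\omega=8\mu$. If this point is low, then (13) gives $\operatorname{Re}G>\mu$, so $\alpha<64\lambda\mu$. If it is not low, then $|G|>1/2$, so $\alpha<16\mu$. In both cases $\alpha\le64\Lambda\mu$.

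Finally, the polynomial
$$B+\mu A=z(z-1)+\alpha\mu\big(1+\Lambda(z-1)\big)$$
is positive at $z=1$ and negative at $z=1-2\alpha\mu$. It has a root between these points, so (12) forces $\tau<2\alpha\mu$. Therefore
$$T>\frac1{8\alpha\mu}\gtrsim\max\Big\{\frac1{\Lambda\mu^2},\frac\Lambda\mu\Big\}\asymp\frac{\kappa^2}\Lambda+\Lambda\kappa .\qquad∎$$

### 4.6 Proof of Theorem 2

We construct a game in which the tracking error of a small oscillation cancels the force that pulls the players toward equilibrium.

**The game.** Write $x_1=u=(u_0,u_1)$ and $-x_2=w=(w_0,w_1)$ in $\mathbb R\times\mathbb C$. Put $r=\sqrt\mu$ and
$$y=(y_0,y_1,y_2)=(u_0-w_0,u_1,w_1)/r .$$
Fix a smooth function $\vartheta$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For $b_0\in[0,1]$ and $b_1\in\mathbb C$ with $|b_1|\le2$, define
$$\Theta_0=-b_0\,\vartheta\Big(\frac{\|y\|^2}{10}\Big)y_0\operatorname{Im}(y_1\bar y_2),\qquad\Theta_1=\vartheta\Big(\frac{|y_1|^2+|y_2|^2}{10}\Big)\operatorname{Re}(b_1y_2\bar y_1),$$
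and $\Psi_j(u,w)=r^2\vartheta(u_0+w_0-2)\Theta_j(y)$.

The Hessian of $\Psi_0+\Psi_1$ is bounded by an absolute constant $C_1$. Player 1 has cost $f(u,w)$ and player 2 has cost $f(w,u)$, where
$$f(u,w)=\tfrac s2\|u\|^2+\tfrac{C_1}2\|u-w\|^2+\Psi_0(u,w)+\Psi_1(u,w).$$
For $0<s\le1$, each cost is convex in the player's own variable and has a bounded Hessian. So Assumption 2 holds, with $x^*=0$.

To verify Assumption 3, consider the contributions to $\langle\phi(x),x\rangle$.

- The quadratic terms contribute $s\|x\|^2+C_1\|u-w\|^2$.
- Since $\Psi_0(u,w)=\Psi_0(w,u)$, the two terms in $\Psi_0$ add up to its radial derivative $r^2[(u_0+w_0)\vartheta'\Theta_0+\vartheta\langle\nabla\Theta_0,y\rangle]$. This is $O(r^2)$.
- The function $\Theta_1$ does not involve $y_0$ and has compact support in $(y_1,y_2)$. So the terms in $\Psi_1$ contribute $O(r^2(1+\|x\|))$.

The last two contributions vanish unless $u_0+w_0\ge1$, in which case $\|x\|^2\ge1/2$. Their sum is therefore at most $C_2\mu\|x\|^2$ in modulus, with $C_2$ absolute. Choosing $s=(1+C_2)\mu$ puts the game in $\mathcal C_{\rm r}$.

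**The orbit.** Let $\omega_1=s/r=(1+C_2)\sqrt\mu$. Suppose the unit circle has a low point $z$ with $\omega\in[\omega_1,2\omega_1]$, and consider
$$u_k=w_k=(1,rz^k).$$
By (11), each player perceives the other's variable as $(1,r(1-2E)z^k)$. For small $\mu$, all cutoffs equal $1$ near the perceived point. Differentiating $f$ there gives
$$g_{1,k}=-g_{2,k}=\Big(s-2b_0r\operatorname{Im}E,\ \ rz^k\big[s+2C_1E+b_1(1-2E)\big]\Big).$$

For small $\mu$ we have $|E|\le\omega$ and $\operatorname{Im}E=\sin\theta/(1+2\omega^2)\ge\omega/2$. Also $|G(z)|\le1+\mu$, because $z$ is low. Hence the values
$$b_0=\frac s{2r\operatorname{Im}E},\qquad b_1=-\frac{G(z)+s+2C_1E}{1-2E}$$
are admissible. They give $g_{1,k}=(0,-G(z)rz^k)$. Since $B(1)=0$, the sequence satisfies (2). It never approaches $x^*=0$, which contradicts $T<\infty$.

So there is no such low point. Lemma 4(b) gives $\tau<2\mu\le\omega_1$, and Lemma 4(c) then forces $M\ge1/(240\omega_1)$. Thus $T=M/(4\mu)\gtrsim\kappa^{3/2}$, for every $n$. ∎

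### 4.7 Proof of Theorem 3

Work on the circle $|z|=\rho$, and put $d=2n-1$. Since $\cos\theta=1-\omega^2/2$, there are real polynomials $P$ and $P_0$, of degrees at most $n$ and $n-1$, with
$$\operatorname{Re}\big((B+\mu A)\bar A\big)=P(\omega^2),\qquad|A|^2=P_0(\omega^2).$$
Then $\operatorname{Re}U=P/P_0$, and $P$ has the sign of $\operatorname{Re}Y$.

Let $\omega_1=1/(250M)$, which exceeds $2\tau$ for small $\mu$. By Lemma 4(c) and (13), $P(\omega^2)>0$ somewhere in $[\omega_1,2\omega_1]$. By Lemma 4(b), $P(\omega^2)<0$ at some $\omega>1/M$. So $P(\omega_0^2)=0$ for some $\omega_0>\omega_1$. Dividing out this root, we see that
$$f(\omega)=\frac{4P(\omega^2)/(1-\omega^2/\omega_0^2)}{\omega P_0(\omega^2)}$$
has an even numerator and an odd denominator, both of degree at most $d$.

Let $\Omega$ be the set of $\omega\in[\tau,\omega_1/2]$ that correspond to low points. On $\Omega$ we have $1\le f\le\frac{16}3\psi/\omega$. Lemma 4(a) therefore gives
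$$\int_\Omega f\,\frac{d\omega}\omega\le640M. \tag{14}$$
The interval $[\tau,\omega_1/2]$ has logarithmic measure $\log(1/(500\mu))$. By Lemma 4(a), its part outside $\Omega$ has logarithmic measure at most $(\omega_1/2)\cdot120M<1$. Hence
$$|\Omega|_*\ge J:=\log\frac1{1500\mu},\qquad\tfrac12\log\kappa\le J\le\log\kappa .$$

Suppose first that $J\ge3d$, so that $\bar n=n$. Apply Lemma 2 with $t=e^{J/d-3}$. The part of $\Omega$ on which $f>t$ has logarithmic measure at least $J-d(\log t+2)=d$. By (14),
$$640M\ge d\,e^{J/d-3}\gtrsim n\,\kappa^{1/(2n-1)} .$$

Suppose instead that $J<3d$. Then $\bar n\asymp\log\kappa$, and so $\bar n\kappa^{1/(2\bar n-1)}\asymp\log\kappa$. Since $f\ge1$ on $\Omega$, (14) gives $640M\ge J\gtrsim\log\kappa$.

In both cases $T=M/(4\mu)\gtrsim\bar n\,\kappa^{2\bar n/(2\bar n-1)}$. ∎

## 5. An Explicit Example

The loss of acceleration at $\lambda=1$ can be computed exactly. Take the game of Lemma 3 with $a=\mathrm i/2$ and $b=-(\mu+a)$. Since $1-E(z)=z/(2z-1)$, the sequence of that lemma satisfies
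$$2g_k-g_{k-1}=(\mu+a)x_k=\phi(x_k).$$
The lag of the tracker cancels the extrapolation, and Algorithm 1 reproduces plain gradient play. Its multiplier is $z=1-\alpha(\mu+\mathrm i/2)$, with
$$|z|^2=1-2\alpha\mu+\alpha^2\big(\mu^2+\tfrac14\big).$$
This trajectory diverges for every $\alpha\ge8\mu$. For large $\kappa$, that range includes the steps of order $1/L$ for which the exact-information method is accelerated.

## 6. Conclusions

This paper gives the sharp dependence on the condition number for stationary linear methods that track the aggregate with one round per update. The extrapolation weight should be of order $\sqrt\kappa$, and under restricted strong monotonicity the resulting time constant $\kappa^{3/2}$ is optimal. Under strong monotonicity, $n$ steps of memory give the exponent $2n/(2n-1)$, up to $n\asymp\log\kappa$. Two questions remain: the sharp dependence of these methods on the network, and their best transient with a single sample per round.
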